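# Generalized maximum likelihood estimation for arbitrary arrays of fixed parameters. With applications to location mixtures and to post-stratification

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent observations $Y_i\sim f(y\mid\theta_i)$ are given, where $\theta_1,\dots,\theta_n$ are fixed and unknown. The average $n^{-1}\sum\eta(\theta_i)$ is estimated by plugging in the Generalized Maximum Likelihood Estimator (GMLE) of a mixing distribution. Greenshtein and Ritov proved consistency on a compact parameter space, under moment and regularity conditions.

We show that consistency requires no restriction on the parameters, not even tightness. For a general class of kernels, every identifiable continuous $\eta$ that vanishes at infinity is estimated with exponentially small error probability, uniformly over all arrays. On a compact space, continuity and identifiability suffice. For location mixtures we determine exactly which bounded $\eta$ are estimated consistently along every array.

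For normal mixtures in $\mathbb R^d$ with arbitrary means, we bound the squared Hellinger error by $C(\log n)^d(\log\log n)^{d+1}/n$, simultaneously on all balls of radius $\sqrt{\log n}\,\log\log n$. This is minimax up to the iterated logarithms. The previous bound was $(\log n)^5/n$, for $d=1$ and unit intervals.

## 1. Introduction

Consider a family $f(y\mid\theta)$, $\theta\in\Omega$, of probability densities relative to a $\sigma$-finite measure $\mu$, where $\Omega$ is a locally compact separable metric space. The data are independent variables $Y_i\sim f(y\mid\theta_i)$, $i=1,\dots,n$. The parameters are not random. They may change with $n$, and so form a triangular array. Write $G^n$ for their empirical distribution. For a finite measure $H$ on $\Omega$ and a bounded function $\eta$, put
$$f_H(y)=\int f(y\mid\theta)\,dH(\theta),\qquad \eta_H=\int\eta\,dH,\qquad |H|=H(\Omega).$$
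The target is $\eta_{G^n}=n^{-1}\sum\eta(\theta_i)$.

Suppose, for instance, that $Y_i\sim N(\theta_i,1)$, with half of the parameters near the origin and the rest scattered far apart. The scattered observations are overfitted, and they contribute a term of order $n$ to the log likelihood ratio. The usual comparison with the likelihood of $G^n$ then cannot show that the fit near the origin is good. We will see that it is good nevertheless.

**Exact and approximate GMLE.** Let $\mathbb P_n$ be the empirical distribution of the $Y_i$. Let $P=E\,\mathbb P_n$, which has density $f_{G^n}$. For $\gamma\ge0$, a probability measure $\hat G$ is a *$\gamma$-GMLE* if
$$\mathbb P_n\log f_{\hat G}\ \ge\ \sup_G\mathbb P_n\log f_G-\gamma,$$
the supremum being over all probability measures on $\Omega$. The case $\gamma=0$ is the GMLE of Kiefer and Wolfowitz (1956). We call $\eta$ *identifiable* if $f_G=f_{G'}$ a.e. implies $\eta_G=\eta_{G'}$.

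We say that $\eta$ is *uniformly estimated* if for every $\epsilon>0$ there are $\gamma,c,C>0$ such that
$$\Pr\big\{|\eta_{\hat G}-\eta_{G^n}|>\epsilon\ \text{ for some $\gamma$-GMLE }\hat G\big\}\le Ce^{-cn}\tag{1}$$
for all $n$ and all $\theta_1,\dots,\theta_n\in\Omega$. Outer probability is understood where needed. By the Borel–Cantelli lemma, (1) gives almost sure consistency along every array, for any $\gamma_n$-GMLEs with $\gamma_n\to0$.

Our starting point is Theorem 4 of Greenshtein and Ritov (2021), henceforth GR. It states that $\eta_{\hat G}-\eta_{G^n}\to0$ a.s. for bounded continuous $\eta$. Its assumptions are compactness of $\Omega$ (A1), a uniformly bounded fourth moment of $\sup_\theta|\log f(Y\mid\theta)|$ (A2), boundedness and continuity of the kernel (A3), identifiability of the mixing distribution (A4), and sup-norm continuity of truncated log mixture densities (A5).

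For iid sampling from a fixed mixture, Pfanzagl (1988) showed that moment conditions are unnecessary; see also van de Geer (1993) and Chen (2017). Greenshtein and Ritov (2026) treat identifiable functionals for discrete iid data, and their Example 4 shows failures in triangular arrays. For normal mixtures with fixed means, Zhang (2009) and Saha and Guntuboyina (2020) give global Hellinger bounds, which depend on the spread of the means. Wang and Li (2026) obtain the sharp global rate $(\log n)^d/n$ under iid sub-Gaussian mixing.

The closest work is Han, Martínez León and Qian (2026), which puts no restriction on the mixing distribution. For univariate normal and Poisson mixtures they bound the squared Hellinger error on a unit interval (on the square root scale for the Poisson) by $C(\log n)^5/n$. They also cover fixed parameters.

We obtain three results.

- Theorem 1 is for general kernels. It removes A1, A2 and A5, and it requires identifiability only of the functional at hand. The array need not be tight.
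- Theorem 2 gives a necessary and sufficient condition on $\eta$ in location mixtures.
- Theorem 3 gives a local Hellinger bound for normal mixtures in every dimension, optimal up to a power of $\log\log n$. For $d=1$ it replaces $(\log n)^5$ by $\log n\,(\log\log n)^2$, on longer intervals and on all of them at once.

Section 2 contains examples. Section 3 contains the results and their proofs. Two technical lemmas are proved in the Appendix.

## 2. Examples

Two conditions on the kernel will be used; they are stated formally in Section 3.2. Condition B1 says that $f(y\mid\cdot)$ is continuous and vanishes at infinity. Condition B2 says that the supremum of the densities over a compact set of parameters is integrable.

### 2.1 Location mixtures

Let $f(y\mid\theta)=k(y-\theta)$ on $\mathbb R^d$, with $k$ a continuous density. Assume that

- $k^*(z)=\sup_{|s|\le1}k(z+s)$ is integrable;
- the characteristic function of $k$ is nonzero on a dense set;
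- $k$ has a unique maximizer $z_0$.

The first property gives B1 and B2, and the second makes every $\eta$ identifiable. The normal, Cauchy, logistic and Laplace densities qualify.

GR remark, as a reason for A1, that convergence fails for $\theta_i=i$ and $\eta(\theta)=e^{-\theta^2}$. Theorem 1 shows that for these kernels it does not fail. Other functions do fail. If normal means are widely separated multiples of $2\pi$, the GMLE is close to $\mathbb P_n$. It then estimates the average of $\cos\theta_i$ by about $e^{-1/2}$ rather than $1$.

### 2.2 Post-stratification

In Model (ii) of GR, stratum $i$ yields a Poisson$(\lambda_i)$ number of subjects, each a success with probability $p_i$. The aim is to estimate $n^{-1}\sum p_i$. The numbers of successes and failures are independent Poisson variables with means
$$\xi=(\lambda p,\ \lambda(1-p))\in\Omega=[0,\infty)^2.$$
Thus $\lambda=\xi_1+\xi_2$ and $p=\xi_1/\lambda$; at the origin we give $p$ any value in $[0,1]$. Conditions B1 and B2 hold. Every $\eta$ is identifiable, because the generating function of $f_G$ determines the Laplace transform of $G$. Strata of very different sizes lead to arrays that are not tight.

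### 2.3 Mass that does not escape

When the parameters leave every compact set, the GMLE need not follow them.

**Example 1.** Let $\Omega=\{0\}\cup\{1/j:j\ge2\}\cup\{2,3,\dots\}$, with the following distributions.

- Under $\theta=0$, $Y=0$.
- Under $\theta=1/j$, $Y=j$ with probability $j^{-1/2}$, and $Y=0$ otherwise.
- Under an integer $\theta=m\ge2$, $Y$ is uniform on the $m$ points $-m,2,3,\dots,m$.

Condition B1 holds. The mixing distribution is identifiable: $f_G(-m)$ determines $G\{m\}$, and then $f_G(j)$ determines $G\{1/j\}$. Condition B2 fails.

Take $\theta_i=n^5$ for all $i$. With probability at least $1-n^{-2}$, every $Y_i$ exceeds $n^2$. For a GMLE put $J(\theta)=\mathbb P_n[f(\cdot\mid\theta)/f_{\hat G}]$. Maximality gives $J\le1$, and clearly $\int J\,d\hat G=1$. From $J(1/Y_i)\le1$ we get $f_{\hat G}(Y_i)\ge Y_i^{-1/2}/n$. Since $f(Y_i\mid m)\le1/Y_i$, it follows that
$$J(m)\le\sum_iY_i^{-1/2}<1\qquad\text{for all integers } m\ge2.$$
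So the compact open set $\Omega\cap[0,1/2]$ has $\hat G$-mass one and $G^n$-mass zero.

## 3. Asymptotic results

Condition B1 is in force throughout. The set $\mathcal M$ of sub-probability measures on $\Omega$ is compact and metrizable in the vague topology, and $H\mapsto f_H(y)$ is continuous on it. Almost surely $f(Y_i\mid\theta_i)>0$ for all $i$, and we consider only such samples. The likelihood then has a positive maximum on $\mathcal M$, attained at a probability measure. So a GMLE exists, and by the measurable maximum theorem it can be chosen measurably.

We write $\hat f=f_{\hat G}$, and $\psi H$ for the measure with density $\psi$ relative to $H$. In this notation $E_{\hat G}(\eta\mid y)=f_{\eta\hat G}(y)/\hat f(y)$.

### 3.1 Three consequences of maximality

**Lemma 1.** *Let $\hat G$ be a $\gamma$-GMLE, and let $H$ be a finite measure, possibly depending on the data.*

*(a) If all $f_H(Y_i)>0$, then $\mathbb P_n(1-\hat f/f_H)\le|H|-1+\gamma$.*

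*(b) $\mathbb P_n[f_H/(\hat f+f_H)]\le|H|+\gamma$. Hence $\mathbb P_n\min(1,f_H/\hat f)\le2(|H|+\gamma)$.*

*(c) If $0\le\eta\le1$, then $|\eta_{\hat G}-\mathbb P_nE_{\hat G}(\eta\mid Y)|\le2\sqrt\gamma$.*

Part (b) is a form of the convexity device of Pfanzagl (1988) and van de Geer (1993). For $\gamma=0$, part (c) is Theorem 2 of GR.

*Proof.* Comparison with $H/|H|$ gives $\mathbb P_n\log(f_H/\hat f)\le\log|H|+\gamma$. Now (a) follows from $1-1/x\le\log x\le x-1$. Applying (a) to $\hat G+H$ gives (b).

For (c), put $q=E_{\hat G}(\eta\mid\cdot)$ and take $H=s\eta\hat G$ in (b). Since $sq/(1+sq)\ge sq-s^2$, we get $\mathbb P_nq-\eta_{\hat G}\le s+\gamma/s$. Minimize over $s>0$, and repeat with $1-\eta$. ∎

### 3.2 Weak convergence for arbitrary arrays

**Theorem 1.** *Let $\eta$ be bounded, continuous and identifiable.*

*(i) Under B1 and B2 below, if $\eta$ vanishes at infinity, then it is uniformly estimated.*

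*(ii) Under B1 alone, let $\mathcal G$ be a tight set of probability measures. Then (1) holds for all $n$ and all parameters with $G^n\in\mathcal G$, with constants depending also on $\mathcal G$.*

**Assumptions**

**B1.** For every $y$, the function $\theta\mapsto f(y\mid\theta)$ is continuous and vanishes at infinity.

**B2.** For every compact $K\subset\Omega$, the function $F_K(y)=\sup_{\theta\in K}f(y\mid\theta)$ is $\mu$-integrable.

On a compact $\Omega$, B1 is just continuity, and the set of all probability measures is tight. So (ii) contains the theorem of GR, without A2 and A5 and with an exponential bound. It is an array version of Pfanzagl's theorem.

Part (i) needs an additional argument, to show that observations from escaping parameters do not lend mass to a compact set. By Example 1, B2 cannot be dropped from (i).

*Proof.* **Step 1: a good event.** The function $F=\sup_\theta f(\cdot\mid\theta)$ is finite and measurable. Choose sets $A_j$ increasing to the sample space with $\int_{A_j}F\,d\mu<\infty$. For $G,H\in\mathcal M$ put
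$$q^j_{G,H}=1_{A_j}\,\frac{f_G}{f_H+(f_G+1)/j}\in[0,j].$$
At each $y$ this is continuous in $(G,H)$.

Fix $j$ and $\delta>0$. Take the infimum $\underline q$ and the supremum $\overline q$ of $q^j$ over a small neighborhood of a point of $\mathcal M^2$. By dominated convergence we can arrange $\int(\overline q-\underline q)F\,d\mu\le\delta$. By compactness, finitely many such brackets cover the class. They do not depend on the array, and $P(\overline q-\underline q)\le\delta$ because $f_{G^n}\le F$.

Choose compact sets $K_j$ such that every compact set lies in one of them. Define the nonrandom sets
$$S_{jl}=\{y:\ F_{K_j}(y)>f_{G^n}(y)/l\}.$$
Let $E_m$ be the event that, for all $j,l\le m$,
$$\sup_{G,H}|(\mathbb P_n-P)q^j_{G,H}|\le1/m\quad\text{and}\quad|(\mathbb P_n-P)(S_{jl})|\le1/m.$$
Apply Hoeffding's inequality to the bracket endpoints and the indicators. It gives $\Pr(E_m^c)\le C_me^{-c_mn}$, uniformly in the array.

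It therefore suffices to find an $m$ such that on $E_m$ every $(1/m)$-GMLE has error at most $\epsilon$, for every $n$ and all admissible parameters. Suppose there is none. For each $m$ choose a sample size, parameters, a sample in $E_m$, and a $(1/m)$-GMLE $\hat G_m$ with
$$|\eta_{\hat G_m}-\eta_{G_m}|>\epsilon,\tag{2}$$
where $G_m$ is the empirical distribution of the chosen parameters. Along a subsequence, $G_m\to G$ and $\hat G_m\to H$ in $\mathcal M$.

**Step 2: the error is bounded by the excess mass.** Lemma 1(b), applied to the measure $G/j$, gives for $m\ge j$
$$\int q^j_{G,\hat G_m}\,f_{G_m}\,d\mu\le|G|+(j+1)/m.$$
Let $m\to\infty$, with dominating function $jF1_{A_j}$. Then let $j\to\infty$, by monotone convergence. We get $\int f_G^2/f_H\,d\mu\le|G|$, with $0/0=0$. Expanding the square,
$$\int\frac{(f_G-f_H)^2}{f_H}\,d\mu\le|H|-|G|.\tag{3}$$

In case (ii), tightness gives $|G|=1$. Then (3) gives $|H|=1$ and $f_G=f_H$ a.e. Both sequences thus converge weakly, and $\eta_G=\eta_H$. This contradicts (2).

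**Step 3: under B2 there is no excess mass.** Let $0\le\psi\le1$ be continuous with support in $K_j$. At observations outside $S_{jl}$,
$$E_{\hat G_m}(\psi\mid y)\le\min\Big(1,\frac{F_{K_j}(y)}{f_{\hat G_m}(y)}\Big)\le\min\Big(1,\frac{f_{G_m/l}(y)}{f_{\hat G_m}(y)}\Big).$$
On $S_{jl}$ we have $f_{G_m}=\min(f_{G_m},lF_{K_j})$. So Lemma 1(b), Lemma 1(c) and the definition of $E_m$ give, for $m\ge j,l$,
$$\int\psi\,d\hat G_m\le\int\min(f_{G_m},lF_{K_j})\,d\mu+\frac2l+\frac3m+\frac2{\sqrt m}.$$
By B2 we may pass to the limit under the integral, and we obtain $\int\psi\,dH\le|G|+2/l$. As $l$ and $\psi$ are arbitrary, $|H|\le|G|$.

By (3), $f_G=f_H$ a.e. and $|G|=|H|$. Either both measures vanish, or identifiability applies to their normalizations. In both cases $\eta_G=\eta_H$. Since $\eta$ vanishes at infinity, this contradicts (2). ∎

**Remark.** Identifiability of $\eta$ is necessary for any estimator. Suppose $f_G=f_{G'}$, and draw the parameters iid from $G$ or from $G'$. The array is a.s. tight, and the data have the same law in both cases. An estimator that is consistent along all tight arrays must therefore converge both to $\eta_G$ and to $\eta_{G'}$.

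### 3.3 Functions that do not vanish at infinity

A function that does not vanish at infinity can still be estimated if, for remote parameters, its value can nearly be read from one observation.

**Lemma 2.** *Suppose that for every $\delta>0$ there are measurable functions $\zeta(\theta)$ and $h(y)$ with values in $[0,1]$, and measures $H_\theta$ depending measurably on $\theta$, such that $\eta-\zeta$ is uniformly estimated, $|H_\theta|\le\delta$, and*
$$|\zeta(\theta)-h(y)|\,f(y\mid\theta)\le f_{H_\theta}(y)\qquad\text{for all }\theta,y.\tag{4}$$
*Then $\eta$ is uniformly estimated.*

*Proof.* Integrating (4) over $y$ and over $G^n$ gives $|\zeta_{G^n}-Ph|\le\delta$. Put $H=\int H_\theta\,d\hat G(\theta)$. Integrating (4) over $\hat G$ gives $|E_{\hat G}(\zeta\mid\cdot)-h|\le\min(1,f_H/\hat f)$ at the observations. By Lemma 1,
$$|\zeta_{\hat G}-\zeta_{G^n}|\le3\delta+2\gamma+2\sqrt\gamma+|(\mathbb P_n-P)h|.$$
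Take $\delta$ and $\gamma$ small, and apply Hoeffding's inequality. ∎

#### 3.3.1 A characterization for location mixtures

**Theorem 2.** *In the model of Section 2.1, the following are equivalent for a bounded measurable $\eta$.*

*(a) $\eta$ is uniformly estimated.*

*(b) For some measurable choice of the GMLE, $\eta_{\hat G}-\eta_{G^n}\to0$ in probability along every array.*

*(c) $\eta$ is continuous, and $\sup_{|s|\le1}|\eta(\theta+s)-\eta(\theta)|\to0$ as $|\theta|\to\infty$.*

On the line, for example, $\arctan\theta$ and $\sin\sqrt{|\theta|}$ are uniformly estimated, while $\sin\theta$ is not.

*Proof.* We may assume $0\le\eta\le1$. Clearly (a) implies (b).

**(c) implies (a).** Let $\zeta(\theta)=\eta(\theta)\min(1,|\theta|/R)$ and $h=\zeta$. By Theorem 1, $\eta-\zeta$ is uniformly estimated. Let $o_R(s)\le1$ be the modulus of continuity of $\zeta$. For $|\theta-\theta'|\le s$,
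$$|\zeta(\theta)-\zeta(\theta')|\le s/R+\min(1,|\theta|/R)\,|\eta(\theta)-\eta(\theta')|.$$
Treating $|\theta|\le\sqrt R$ and $|\theta|>\sqrt R$ separately, we see that $o_R(s)\to0$ as $R\to\infty$, for each $s$.

Let $c_0=\int_{|s|\le1}k(z_0+s)\,ds>0$, and let $H$ have Lebesgue density
$$\vartheta\mapsto c_0^{-1}\,o_R(|\vartheta+z_0|+1)\,k^*(\vartheta+z_0).$$
Restricting the integral that defines $f_H(z)$ to $|z-\vartheta-z_0|\le1$ gives $f_H(z)\ge o_R(|z|)k(z)$. So (4) holds with $H_\theta$ the translate of $H$ by $\theta$. By dominated convergence, $|H|\to0$ as $R\to\infty$. Lemma 2 applies.

**(b) implies (c).** Let $\delta_n$ be the supremum of $E|\eta_{\hat G}-\eta_{G^n}|$ over $\theta_1,\dots,\theta_n$. Applying (b) to an array of nearly worst cases shows that $\delta_n\to0$. Comparing the constant parameter vectors with values $\theta$ and $\theta+s$ gives
$$|\eta(\theta+s)-\eta(\theta)|\le2\delta_n+n\|k(\cdot-s)-k\|_1.$$
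Hence $\eta$ is uniformly continuous.

Put $\Pi\eta(\theta)=\int\eta(\theta+z-z_0)k(z)\,dz$. We claim that $\Pi\eta-\eta$ vanishes at infinity. Otherwise there are points $t_j$ with $|t_{j+1}|\ge|t_j|+j$ and $(\Pi\eta-\eta)(t_j)\to\beta\ne0$. Fix $n$ and the errors $Y_i-\theta_i$, take $\theta_i=t_{j+i}$, and let $j\to\infty$.

The observations move apart, so $\sum_ik(Y_i-\theta)\le k(z_0)+o(1)$ uniformly in $\theta$. Outside the balls of radius $\epsilon$ about the points $Y_i-z_0$, this sum is at most $k(z_0)-c_\epsilon+o(1)$, for some $c_\epsilon>0$. Its $\hat G$-integral is $\sum_i\hat f(Y_i)$. On the other hand, comparison with the empirical distribution of the $Y_i-z_0$ gives
$$\prod_i\hat f(Y_i)\ge(k(z_0)/n)^n.$$
The arithmetic–geometric mean inequality now forces $\hat f(Y_i)\to k(z_0)/n$ for each $i$. It also forces the mass outside the balls to tend to zero, for every $\epsilon$. Consequently each ball has limiting mass $1/n$. By uniform continuity,
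$$\eta_{\hat G}-n^{-1}\sum_i\eta(Y_i-z_0)\to0.$$
Taking expectations over the errors gives $|\beta|\le\delta_n$. This holds for every $n$, which proves the claim.

Now let $|t_j|\to\infty$ be arbitrary. By the Arzelà–Ascoli theorem, a subsequence of $\eta(t_j+\cdot)$ converges locally uniformly to a bounded continuous $\chi$. By the claim, $\Pi\chi=\chi$. The theorem of Choquet and Deny (1960) states that a bounded continuous solution of $\chi=\int\chi(\cdot+s)\,d\nu(s)$, with $\nu$ a probability measure, is invariant under translations by the support of $\nu$. Here the support contains a neighborhood of zero, so $\chi$ is constant. This gives (c). ∎

#### 3.3.2 Consistency under post-stratification

**Corollary 1.** *In the model of Section 2.2, for every array and any $\gamma_n$-GMLEs with $\gamma_n\to0$, almost surely*
$$\limsup_n\Big|\,p_{\hat G}-\frac1n\sum_ip_i\Big|\ \le\ \lim_{a\downarrow0}\ \limsup_n\ G^n\{\lambda\le a\}.$$

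In particular, the GMLE is consistent if the $\lambda_i$ are bounded away from zero, however large or uneven they are.

*Proof.* Put $p^{(a)}(\xi)=\xi_1/(\xi_1+\xi_2+a)$. We first show that $p^{(a)}$ is uniformly estimated for each $a>0$. In Lemma 2 take $\zeta=h=p^{(b)}$ with $b\ge1$. The difference $p^{(a)}-p^{(b)}$ is continuous and vanishes at infinity, so Theorem 1 applies to it.

With $s=(\lambda+b)^{-1/2}$ we have
$$|p^{(b)}(y)-p^{(b)}(\xi)|\le2s^2\sum_{j=1}^2|y_j-\xi_j|\le2s\sum_{j,\pm}e^{\pm s(y_j-\xi_j)}.$$
Let $\xi^{j\pm}$ be $\xi$ with its $j$th coordinate multiplied by $e^{\pm s}$. Since $e^{\pm s}-1\mp s\le s^2$,
$$e^{\pm s(y_j-\xi_j)}f(y\mid\xi)=e^{\xi_j(e^{\pm s}-1\mp s)}f(y\mid\xi^{j\pm})\le e\,f(y\mid\xi^{j\pm}).$$
So (4) holds with $|H_\xi|\le8e/\sqrt b$, and Lemma 2 applies.

Finally, $0\le p-p^{(a)}\le a/(\lambda+a)$, and the last function is uniformly estimated by Theorem 1. The upper limit of the error is therefore a.s. at most
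$$\limsup_n\int\frac a{\lambda+a}\,dG^n\le\limsup_nG^n\{\lambda\le\sqrt a\}+\sqrt a.$$
Let $a\downarrow0$ along a sequence. ∎

### 3.4 Rates for normal mixtures

Let $Y_i\sim N(\theta_i,I_d)$, and let $\varphi$ be the density of $Z\sim N(0,I_d)$. From now on $c$ and $C$ denote positive constants depending only on $d$, and $n\ge n_0(d)$. Put
$$L=\log n,\qquad\epsilon_n^2=\frac{L^d(\log L)^{d+1}}n.$$

**Theorem 3.** *For all $\theta_1,\dots,\theta_n\in\mathbb R^d$, with probability at least $1-n^{-2}$, the following holds for every $\gamma\ge0$ and every $\gamma$-GMLE:*
$$\sup_{x\in\mathbb R^d}\ \int_{|y-x|\le\sqrt L\log L}\Big(\sqrt{f_{\hat G}(y)}-\sqrt{f_{G^n}(y)}\Big)^2dy\ \le\ C(\epsilon_n^2+\gamma).$$

The plan of perturbing $\hat G$ locally, and bounding the boundary effect by a functional inequality, is due to Han, Martínez León and Qian (2026). Here the boundary effect is expanded in a Hermite series, which works in every dimension. The series is controlled by Lemma 3 of the Appendix. The stochastic term is bounded in terms of the error itself, which saves a logarithm.

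*Proof.* Write $G=G^n$, $f=f_G$, and
$$u=f-\hat f,\qquad\rho=n^{-2},\qquad r=4\sqrt L,\qquad g=\tfrac12(f+\hat f)+\rho.$$
For a weight $w$ let $\|h\|_w^2=\int h^2w\,dy$. We use Cramér's inequality (Abramowitz and Stegun, 1964, 22.14.17) in the form
$$|\partial^\alpha\varphi(z)|\le\sqrt{\alpha!}\,e^{-|z|^2/4}\qquad\text{for every multi-index }\alpha.\tag{5}$$
Let $\kappa=C\sqrt L\log L$ be the constant of Lemma 3. Let $R=A\kappa$, where $A=A(d)\ge4$ is a large constant chosen in Step 2.

**Step 1: a cutoff.** Fix $x$, and define
$$\omega(y)=e^{-|y-x|/R},\qquad\psi(y)=\tfrac12E\,\omega(y+RZ),\qquad\Psi(y)=E\,\psi(y+Z).$$
Both $\psi$ and $\Psi$ take values in $(0,\frac12]$, and their logarithms are $1/R$-Lipschitz. Also $\Psi(y)=\frac12E\,\omega(y+\sqrt{R^2+1}\,Z)$. Differentiate the normal density in this formula and use the Cauchy–Schwarz inequality. With constants not depending on $A$, we get
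$$c\,\omega\le\Psi\le C\omega,\qquad|\partial^\alpha\Psi|\le C\sqrt{\alpha!}\,R^{-|\alpha|}\Psi.\tag{6}$$

The Lipschitz property gives
$$|\log(\psi(\theta)/\Psi(y))|\le(|\theta-y|+C)/R.\tag{7}$$
Since $r/R\to0$, we have $|\psi(\theta)/\Psi(y)-1|\le\frac14$ when $|\theta-y|\le r$. When $|\theta-y|>r$, the same quantity multiplied by $\varphi(y-\theta)$ is at most $e^{-r^2/4}\le\rho/4$. So every probability measure $H$ satisfies $|f_{\psi H}/\Psi-f_H|\le(f_H+\rho)/4$. Define
$$v=\frac{f_{\psi G}-f_{\psi\hat G}}\Psi,\qquad D=\hat f+\frac v2+\rho=g+\frac{v-u}2,\qquad t=\frac{\Psi v}D.$$
Then $|v-u|\le g/2$. Since $|u|\le2g$ and $f\le2g$, it follows that
$$\tfrac34g\le D\le\tfrac54g,\qquad|t|\le\tfrac{10}3\Psi,\qquad t^2f\le4\Psi^2v^2/g.\tag{8}$$

Put $w=w_x=\Psi/g$. Splitting again at $|\theta-y|=r$ gives $|\nabla f_H|\le r(f_H+\rho)$ for probability measures $H$. So $\log g$ is $r$-Lipschitz, and $\log w$ is $2r$-Lipschitz. Also $w\le n^2$, so Lemma 3 applies to $w$. Let
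$$\Delta=\sup_x\|u\|_{w_x}^2\le\int|u|\le2.$$

**Step 2: the boundary effect.** Let $\mathrm{He}_\alpha$ be the Hermite polynomials, so that $\mathrm{He}_\alpha(\theta-y)\varphi(\theta-y)=\partial_y^\alpha\varphi(y-\theta)$. The Hermite coefficients of $z\mapsto\psi(y+z)$ in $L^2(\varphi)$ are $\partial^\alpha\Psi(y)/\alpha!$. Hence
$$\psi(\theta)\varphi(y-\theta)=\sum_\alpha\frac{\partial^\alpha\Psi(y)}{\alpha!}\,\partial_y^\alpha\varphi(y-\theta).$$
By (5) and (6) the series converges uniformly in $\theta$, so the identity holds everywhere. Integrating against $G-\hat G$ gives
$$|v-u|\le C\sum_{\alpha\ne0}R^{-|\alpha|}\,\frac{|\partial^\alpha u|}{\sqrt{\alpha!}}.\tag{9}$$
By Lemma 3, if $A$ is large enough,
$$\|v-u\|_w\le C\sum_{\alpha\ne0}A^{-|\alpha|}\,(\|u\|_w+n^{-1})\le\tfrac1{20}(\|u\|_w+n^{-1}).\tag{10}$$
We also take $A$ large enough that $R\ge\sqrt L\log L$.

A pointwise bound will be needed as well. On the cube $I$ of side $1/\kappa$ centered at $y$, we have $w_y\ge c/g(y)$. The rescaled Sobolev inequality reads
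$$|h(y)|\le C\kappa^{d/2}\sum_{|\beta|\le d}\kappa^{-|\beta|}\|\partial^\beta h\|_{L^2(I)}.$$
Apply it to $h=\partial^\alpha u$, and use Lemma 3 with the weight $w_y$. Since $(\alpha+\beta)!\le2^{|\alpha|+|\beta|}\alpha!\beta!$, we get
$$|\partial^\alpha u(y)|\le C\kappa^{d/2}(2\kappa)^{|\alpha|}\sqrt{\alpha!\,g(y)}\,(\sqrt\Delta+n^{-1}).$$
Together with (9) this gives, for every center $x$,
$$\sup_y\ v^2/g\le C\kappa^d(\Delta+n^{-2}).\tag{11}$$

**Step 3: the likelihood.** Apply Lemma 1(a) to
$$H=(1-\psi)\hat G+\psi G+(2\pi)^{d/2}\rho\sum_i\delta_{Y_i}.$$
Here $|H|-1\le\int\Psi v+C/n$, and $f_H\ge\hat f+\Psi v+\rho>0$ at the observations. The map $s\mapsto v/(\hat f+\rho+sv)$ is nonincreasing on $[0,\frac12]$, because its denominator is positive at both endpoints. So at the observations
$$1-\frac{\hat f}{f_H}\ge\frac{\Psi v}{\hat f+\Psi v+\rho}\ge t.$$
Thus $\mathbb P_nt\le\int\Psi v+C/n+\gamma$.

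Next, $f-D=v/2-(v-u+\rho)$. Therefore
$$Pt-\int\Psi v=\int\frac{\Psi v(f-D)}D\ge\int\frac\Psi D\Big(\frac{v^2}4-(v-u+\rho)^2\Big).$$
Using (8) and $\|\rho\|_w^2\le\rho\int\Psi\le1/n$, we conclude that
$$\tfrac15\|v\|_w^2\le\tfrac83\|v-u\|_w^2+(P-\mathbb P_n)t+C/n+\gamma.\tag{12}$$

**Step 4: the stochastic term.** Partition $\mathbb R^d$ into a grid of cubes $Q$ of side $r$, and let $\Psi_Q=\sup_Q\Psi$. On $Q$ we have $\Psi\ge\Psi_Q/2$. Hence $\sum_Q\Psi_Q\le C(R/r)^d\le C(\log L)^d$.

On $Q$ write
$$\frac t{\Psi_Q}=\frac a{\hat f+a/(2b)+\rho},\qquad a=\frac{\Psi v}{\Psi_Q},\quad b=\frac\Psi{\Psi_Q}.$$
By (5), (6) and (7), the derivatives of order $\alpha$ of $\hat f$, $a$ and $b$ are at most $C\sqrt{\alpha!}$ in absolute value on $Q$. Their Taylor remainders of order $m$ about the center of $Q$ are thus at most $(CL/m)^{m/2}$. This is below $n^{-4}$ for a suitable $m\le CL$.

Replace the three functions by their Taylor polynomials, and recall that $b\ge\frac12$ and $D\ge\frac34n^{-2}$. We obtain a function $\tau$ with $|\tau-t/\Psi_Q|\le1/n$ on $Q$. It is a ratio of polynomials of degree at most $CL$, with denominator positive on $Q$. Set $\tau=0$ off $Q$. By (8) and (11),
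$$|\tau|\le4,\qquad\Psi_Q\,P\tau^2\le8\int_Qv^2w+\frac{2\Psi_Q}{n^2},\qquad\sup\tau^2f\le C\kappa^d(\Delta+n^{-2}).$$

At most $3^dn$ cubes meet one of the balls $\{|y-\theta_i|\le r\}$. The other cubes have total $P$-probability at most $\Pr(|Z|>r)\le2^{d/2}n^{-4}$. So, with probability at least $1-n^{-2}$, the conclusion of Lemma 4 holds on every cube of the first kind and the other cubes contain no observation. This event does not depend on $x$, $\gamma$ or $\hat G$. On it, summing over the cubes with weights $\Psi_Q$ gives
$$(P-\mathbb P_n)t\le\tfrac1{10}\|v\|_w^2+C\,\frac{(L\log L)^d}n\log(L+n\Delta).\tag{13}$$

**Step 5: conclusion.** Combine (12) and (13) with $\|u\|_w^2\le2\|v\|_w^2+2\|v-u\|_w^2$:
$$\|u\|_w^2\le56\|v-u\|_w^2+C\,\frac{(L\log L)^d}n\log(L+n\Delta)+C\gamma.$$
By (10), the first term on the right is at most $0.28(\|u\|_w^2+n^{-2})$, and it can be absorbed. Taking the supremum over $x$ yields
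$$n\Delta\le N\log(L+n\Delta)+Cn\gamma,\qquad N=C(L\log L)^d.$$
Since $\log z\le\log(2N)+z/(2N)$, it follows that $\Delta\le C(\epsilon_n^2+\gamma)$.

Finally, $(\sqrt f-\sqrt{\hat f})^2\le u^2/g+2\rho$, as one sees by separating the cases $f+\hat f\ge2\rho$ and $f+\hat f<2\rho$. Also $\Psi\ge c$ on the ball $|y-x|\le R$. Integrating over this ball proves the theorem. ∎

We now return to functionals. Put $\|h\|_*^2=\sum_I\sup_Ih^2$, where $I$ runs over the unit cubes of the integer grid.

**Corollary 2.** *On the event of Theorem 3, every $\epsilon_n^2$-GMLE satisfies the following.*

*(i) If $\eta(\theta)=E_\theta h(Y)$, then $|\eta_{\hat G}-\eta_{G^n}|\le C\epsilon_n\|h\|_*$.*

*(ii) If $\eta$ is 1-Lipschitz and vanishes outside some unit ball, then $|\eta_{\hat G}-\eta_{G^n}|\le C/\sqrt{\log n}$.*

*Proof.* (i) By Theorem 3 and the Cauchy–Schwarz inequality, $\int_I|\hat f-f|\le C\epsilon_n\big(\int_I(\hat f+f)\big)^{1/2}$. Multiply by $\sup_I|h|$, sum over $I$, and apply the Cauchy–Schwarz inequality again.

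(ii) Let $K$ be a real Schwartz function with integral one, whose Fourier transform is supported in the unit ball. Put $K_T=T^dK(T\,\cdot)$. Then $\|\eta-\eta*K_T\|_\infty\le C/T$. Dividing Fourier transforms, we may write $\eta*K_T=h*\varphi$. The Sobolev inequality on each unit cube and Plancherel's theorem give $\|h\|_*\le CT^de^{T^2/2}$. Take $T^2=L/2$ and apply (i). ∎

**Remark (lower bounds).** Theorem 3 gives an expected loss of at most $C\epsilon_n^2$ for the GMLE. No estimator has worst-case expected loss below $cL^d/n$, even on the single ball $\mathcal B=\{|y|\le\sqrt L\log L\}$.

To see this, we use Kim and Guntuboyina (2022, Theorem 2.2). They show that the minimax squared Hellinger risk for $n$ iid observations from $f_G$ is at least $cL^d/n$, over a class of $G$ with uniformly sub-Gaussian tails. Draw the $\theta_i$ iid from such a $G$. Then $\int_{\mathcal B^c}f_G\le1/n$, and at every point
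$$E\big(\sqrt{f_{G^n}}-\sqrt{f_G}\big)^2\le\operatorname{Var}(f_{G^n})/f_G\le1/n.$$
Take an estimator with expected loss at most $s_n$ on $\mathcal B$ for all arrays, restrict it to $\mathcal B$, and normalize it. Its global iid risk is at most $C(s_n+\operatorname{vol}(\mathcal B)/n)$. Since $\operatorname{vol}(\mathcal B)=o(L^d)$, we get $s_n\ge cL^d/n$. We leave open the exact power of $\log L$.

The rate in Corollary 2(ii) is optimal. Let $T^2=8L$, and let $G_\pm$ have densities $\varphi(z)(1\pm\sin Tz_1)$. Then $\|f_{G_+}-f_{G_-}\|_1\le2e^{-T^2/4}=2n^{-2}$, so the two mixtures cannot be distinguished from $n$ observations. The function $\eta(z)=(2T)^{-1}(1-|z|)_+\sin Tz_1$ is 1-Lipschitz and has $\eta_{G_+}-\eta_{G_-}\ge c/T$. Under iid sampling of the parameters, $\eta_{G^n}$ is within $O_p(n^{-1/2})$ of $\eta_{G_\pm}$. So every estimator has expected error of order at least $1/\sqrt{\log n}$ for some array.

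## 4. Appendix

Weighted bounds for derivatives of a difference of normal mixtures go back to Jiang and Zhang (2009, Lemma 1); see also Chen and Wu (2026) and Han, Martínez León and Qian (2026). The factor $\log L$ below parallels the logarithm in the polynomial inequality of Nevai and Totik (1986) for the weight $e^{-|x|}$.

**Lemma 3.** *Let $u$ be the difference of two normal mixture densities on $\mathbb R^d$. Let $0<w\le n^2$, and suppose that $\log w$ is $8\sqrt L$-Lipschitz. Then, with $\kappa=C\sqrt L\log L$, every multi-index $\alpha$ satisfies*
$$\|\partial^\alpha u\|_w\le\kappa^{|\alpha|}\sqrt{\alpha!}\,(\|u\|_w+n^{-1}).$$

*Proof.* We approximate differentiation by an operator that is bounded on $L^2(w)$. Put $a=8\sqrt L$, $m=\lceil4L\rceil$, and
$$\sigma(z)=iz\,\big(1-\tanh^{2m}(z/2a)\big).$$
When $|\operatorname{Im}\zeta|\le\pi/4$, we have $|\tanh\zeta|\le1$ and $|1-\tanh^2\zeta|\le4e^{-2|\operatorname{Re}\zeta|}$. So $\sigma$ is analytic on the strip $|\operatorname{Im}z|\le3a/2$, where
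$$|\sigma(z)|\le|z|\min\big(2,\ 4me^{-|\operatorname{Re}z|/a}\big)\le M:=Ca\log m.$$

Let $T$ be the Fourier multiplier on $L^2(\mathbb R)$ with symbol $\sigma$. By shifting the contour, its convolution kernel multiplied by $e^{\pm as}$ is integrable, with Fourier transform $\sigma(\cdot\pm ia)$. Hence $\|e^{\pm as}Th\|_2\le M\|e^{\pm as}h\|_2$. For the intervals $I_j=[j/a,(j+1)/a)$ this gives
$$\|1_{I_j}T(1_{I_l}h)\|_2\le Me^{1-|j-l|}\,\|1_{I_l}h\|_2.$$
If $\log w$ is $a$-Lipschitz, the values of $\sqrt w$ on $I_j$ and on $I_l$ differ by a factor of at most $e^{(|j-l|+1)/2}$. In the weighted norm, the $(j,l)$ block of $T$ therefore has norm at most $CMe^{-|j-l|/2}$. Young's inequality on $\ell^2(\mathbb Z)$ gives $\|Th\|_w\le CM\|h\|_w$.

In $\mathbb R^d$, let $T_j$ act as $T$ on the $j$th coordinate, and let $T^\alpha=\prod_jT_j^{\alpha_j}$. By Fubini's theorem,
$$\|T^\alpha u\|_w\le(CM)^{|\alpha|}\|u\|_w.$$

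It remains to bound $\partial^\alpha u-T^\alpha u$. Its Fourier transform has modulus at most
$$2|\alpha|\,|\xi^\alpha|\tanh^{2m}(|\xi|/2a)\,e^{-|\xi|^2/2}.$$
Splitting at $|\xi|=2a$ and using $\tanh^21<e^{-1/2}$, we get $\tanh^{2m}(|\xi|/2a)\,e^{-|\xi|^2/4}\le n^{-2}$. Also $\int\xi^{2\alpha}e^{-|\xi|^2/2}d\xi\le C2^{|\alpha|}\alpha!$. By Plancherel's theorem and $\sqrt w\le n$,
$$\|\partial^\alpha u-T^\alpha u\|_w\le C^{|\alpha|}\sqrt{\alpha!}\,/n.$$
Adding the two bounds proves the lemma. ∎

**Lemma 4.** *In the setting of Section 3.4, let $f=f_{G^n}$ and let $Q$ be a cube of side $4\sqrt L$. Let $\mathcal R$ consist of the functions $\tau=1_Q\,p/q$ with $|\tau|\le4$, where $p$ and $q$ are polynomials of degree at most $C_0(d)L$ and $q>0$ on $Q$. With probability at least $1-n^{-4}$, all $\tau\in\mathcal R$ satisfy*
$$(P-\mathbb P_n)\tau\le\frac1{80}P\tau^2+\frac{CL^d}n\log\big(L+n\sup\tau^2f\big).$$

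*Proof.* The class is continuously parametrized by a subset of a Euclidean space, so the suprema below reduce to countable ones. Over $Q$, the subgraphs $\{(y,s):p(y)-sq(y)>0\}$ are positivity sets of a vector space of dimension at most $CL^d$. So $\mathcal R$ is a VC-subgraph class of index at most $CL^d$.

By van der Vaart and Wellner (1996, Theorem 2.6.7), there is $V\le CL^d$ with the following property. For every subclass with envelope $\bar\tau$, every probability measure $\nu$ and every $0<\epsilon<1$, the $L^2(\nu)$ covering number at radius $\epsilon\|\bar\tau\|_{L^2(\nu)}$ is at most $(C/\epsilon)^V$.

Under this entropy condition, Chernozhukov, Chetverikov and Kato (2014, Corollary 5.1) bound the empirical measure $\mathbb P_n'$ of an iid sample $Y_1',\dots,Y_n'$ from $P$. If $\sup_\tau P\tau^2\le\sigma^2\le P\bar\tau^2$, then
$$E\sup_\tau|(\mathbb P_n'-P)\tau|\le C\big(\sigma\sqrt\Lambda+\|\bar\tau\|_\infty\Lambda\big),\qquad\Lambda=\frac Vn\log\frac{C\|\bar\tau\|_{L^2(P)}}\sigma.\tag{14}$$

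We transfer (14) to our observations. Generate the $Y_i'$ by drawing $n$ indices with replacement from $\{1,\dots,n\}$, and let $\varepsilon_i$ be independent random signs. By Jensen's inequality, deleting the repeated draws can only reduce $E\sup_\tau|\sum\varepsilon_i\tau(Y_i')|$. The remaining sum is distributed as $\sum d_i\varepsilon_i\tau(Y_i)$, where $d_i$ indicates that index $i$ was drawn. The $d_i$ are independent of the signs and the $Y_i$, and they have a common mean of at least $1/2$. A second application of Jensen's inequality gives
$$E\sup_\tau\Big|\sum\varepsilon_i\tau(Y_i)\Big|\le2E\sup_\tau\Big|\sum\varepsilon_i\tau(Y_i')\Big|.$$
Symmetrization and desymmetrization now give (14) with $\mathbb P_n$ in place of $\mathbb P_n'$. The additional term $C\sigma/\sqrt n$ is absorbed in $C\sigma\sqrt\Lambda$.

For integers $j,l\ge0$ with $2^j,2^l\le32n$, consider the subclass defined by
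$$n\sup\tau^2f\le2^j,\qquad P\tau^2\le\sigma^2:=2^l/n.$$
It has the envelope $\bar\tau=\sigma+1_Q\min\big(4,\sqrt{2^j/(nf)}\big)\le10$, for which
$$1\le\|\bar\tau\|_{L^2(P)}/\sigma\le1+\sqrt{2^j\operatorname{vol}(Q)}.$$
Hence $\Lambda\le C\Lambda_j$, where $\Lambda_j=L^d\log(L+2^j)/n$.

Let $W$ be the supremum of $|(\mathbb P_n-P)\tau|$ over this subclass. Talagrand's inequality for independent variables (Massart, 2000, Theorem 4) gives
$$W\le2EW+C\big(\sigma\sqrt{z/n}+z/n\big)$$
with probability at least $1-e^{-z}$. With $z=5L$ we obtain
$$W\le C\big(\sigma\sqrt{\Lambda_j}+\Lambda_j\big)\le\sigma^2/160+C\Lambda_j.$$
There are at most $CL^2\le n$ pairs $(j,l)$, so this holds for all of them with probability at least $1-n^{-4}$. For each $\tau$, use the smallest $j$ and $l$ whose subclass contains it. ∎
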